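\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\GG}{\mathcal G}
\newcommand{\BB}{\mathcal B}
\newcommand{\ZZ}{\mathcal Z}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\CC}{\mathcal C}
\newcommand{\NN}{\mathcal N}
\newcommand{\EE}{\mathcal E}
\newcommand{\pp}{\mathfrak p}
\newcommand{\kk}{\mathfrak k}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\head}[1]{\par\bigskip\noindent{\bf #1}\par\nobreak\smallskip}

\begin{document}

\title{\bf Exceptional Points of Random Matrix Pencils:\\ a Monge--Amp\`ere Law from Free Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
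\maketitle

\begin{abstract}
Let $H_0,\dots,H_k$ be independently Haar-rotated real symmetric or Hermitian $N\times N$ matrices of bounded norm, with $k$ fixed. Assume that their spectral distributions converge, and that the largest atoms of any two of the limits have total weight less than one. We prove that the points where $k+1$ eigenvalues of $\sum g_jH_j$ coalesce, for complex couplings $g_j$, almost surely equidistribute. The limit is the complex Monge--Amp\`ere measure of the log-determinant of the corresponding pencil of free variables. Degeneracies of lower order converge to the lower powers of the same current. When $H_1,\dots,H_k$ are Gaussian, the limiting distribution of the couplings is given in closed form by the level density at real coupling.
\end{abstract}

\head{1.\ \ Introduction}

The levels of a Hamiltonian $H_0+gH_1$ avoid each other for real $g$, but they meet at complex values of $g$. These exceptional points limit perturbation theory and govern avoided crossings \cite{Kato}. They have also been linked to the trapping of resonances in open systems \cite{HMR}. With $k$ couplings one can make $k+1$ levels meet, and a matrix of size $N$ has about $N^{k+1}$ such points. We ask where they lie when $N$ is large.

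Janik, Nowak, Papp, Wambach and Zahed \cite{JNPWZ} treated the passage from real to imaginary coupling with free random variables. They proposed a $2\times2$ addition law, and a conformal map from the cuts of a Hermitian model to the boundary of the complex spectrum. The resulting theory of eigenvalues at a \emph{fixed} coupling is now well developed \cite{HallHo,Zhong,LNSZ,CKMYZ}. Much less is known about the branch points met in the continuation. For a fixed matrix perturbed by a GOE matrix, their study goes back to Zirnbauer, Verbaarschot and Weidenm\"uller \cite{ZVW}. Exact formulas and conjectures for Gaussian pencils are given in \cite{SZ}. The closest theorem is due to Shapiro \cite{Shapiro}. He used the logarithmic energy of the spectrum to prove that the double points of a pencil of two GUE matrices become uniform on the Riemann sphere. His proof relies on the determinantal structure of that model. We know of no earlier limit theorem for general spectra, or for three or more coalescing levels.

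We show here that the free model determines the degeneracies of every fixed order, for independently rotated bounded matrices whose limiting spectra have no two large atoms. The Laplacian that gives the eigenvalue density is replaced by the complex Monge--Amp\`ere operator. For Gaussian perturbations the conformal map of \cite{JNPWZ} extends to a map of energies and couplings that respects this operator. The exceptional points can then be counted from the Hermitian model alone.

Section~2 defines the limiting objects, and section~3 states the model and the two theorems. In section~4 the addition law at finite $N$ bounds the number of small singular values. Section~5 shows that a typical degeneracy is not close to one of higher order. Section~6 combines these facts into the limit law. Section~7 treats Gaussian perturbations and the resonance scattering model, and section~8 concludes.

\head{2.\ \ The Free Determinant and its Currents}

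Fix $k\ge1$. Let $h_0,\dots,h_k$ be bounded, free, self-adjoint variables with laws $\mu_0,\dots,\mu_k$ under a trace $\tau$. For $x=(z,g_0,\dots,g_k)\in\C^{k+2}$ put
\begin{equation}
L(x)=\tau\log\Big|z-\sum_jg_jh_j\Big| .
\end{equation}
This is the logarithm of the Fuglede--Kadison determinant. It is plurisubharmonic, and at fixed $g$ its Laplacian in $z$, divided by $2\pi$, is the Brown measure of $\sum g_jh_j$ \cite{Brown}.

The function $u=L-\log|x|$ is defined on $\PP=\PP^{k+1}(\C)$. We represent points of $\PP$ by unit vectors unless a chart is specified. Let $dd^c=\frac i\pi\partial\bar\partial$, and let $\omega=dd^c\log|x|$ be the Fubini--Study form. Set
\begin{equation}\label{MA}
T^0=1,\qquad T^{r+1}=\omega\wedge T^r+dd^c(uT^r)\qquad(0\le r\le k).
\end{equation}
In a chart, $T^r=(dd^cL)^r$. We use the following facts \cite{BT}.

If $u$ is locally bounded outside a compact subset of an affine chart, then (\ref{MA}) defines closed positive currents of mass one. In particular $T^{k+1}$ is a probability measure, the Monge--Amp\`ere measure of $L$. Where $u$ is locally bounded, this measure is continuous under decreasing plurisubharmonic approximation and gives no mass to hypersurfaces. Finally, a closed positive current of bidimension $(q,q)$ on $\PP$ has mass $O(\rho^{2q})$ in balls of radius $\rho$, uniformly in the center.

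\head{3.\ \ The Model and the Results}

Let $U_0,\dots,U_k$ be independent Haar matrices, all in $O(N)$ (the case $\beta=1$) or all in $U(N)$ (the case $\beta=2$). Let $H_j=U_jD_jU_j^*$, where $D_j$ is real diagonal, $\|D_j\|\le M$, and the spectral distribution of $D_j$ converges to $\mu_j$. Write $w_j$ for the weight of the largest atom of $\mu_j$. We assume
\begin{equation}\label{atoms}
w_i+w_j<1\qquad\text{for all }i\ne j .
\end{equation}

Put $X(x)=z-\sum g_jH_j$ and $p(x)=\det X(x)$. The exceptional points of order $r$ form the set
\begin{equation}
Z_r=\{x\in\PP:\ p=\partial_zp=\dots=\partial_z^{r-1}p=0\},
\end{equation}
on which $z$ is an eigenvalue of algebraic multiplicity at least $r$. If $Z_r$ has codimension $r$, it carries intersection multiplicities and has degree $d_r=N(N-1)\cdots(N-r+1)$. We write $[Z_r]$ for integration over it, with these multiplicities.

Let $S\subset\PP$ be the union of the $k+1$ disjoint segments
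\[
\{g_j=1,\quad g_l=0\ \ (l\neq j),\quad z\in[-M,M]\}.
\]
It is a compact subset of the chart $\sum g_j\ne0$.

\begin{theorem}\label{main}
Assume (\ref{atoms}). Then $u$ is finite and continuous on $\PP\setminus S$. Almost surely, for each $1\le r\le k+1$, the set $Z_r$ has codimension $r$ for all large $N$, and
\begin{equation}
\frac{[Z_r]}{d_r}\longrightarrow T^r
\end{equation}
weakly on $\PP$. In particular, the $N(N-1)\cdots(N-k)$ exceptional points of order $k+1$ equidistribute according to $(dd^cL)^{k+1}$.
\end{theorem}

The case $r=1$ concerns ordinary eigenvalues; our subject is $r\ge2$. Condition (\ref{atoms}) is sharp up to the case of equality. Indeed, if eigenspaces of $H_i$ and $H_j$ have dimensions adding up to more than $N+k$, then $Z_{k+1}$ contains a whole line.

By conditioning, the theorem covers random spectra that are independent of the $U_j$ and satisfy the assumptions almost surely. This includes Gaussian and Wishart matrices, which we take independent for different $N$. One of the matrices may also be left unrotated, since a common conjugation does not change $p$.

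\begin{theorem}\label{gauss}
Let $H_1,\dots,H_k$ be independent GOE (respectively GUE) matrices with limiting variance one. Let $H_0$ be a deterministic real symmetric (respectively Hermitian) matrix of bounded norm, whose limiting law $\mu$ is not a point mass. Let $\rho_t$ be the limiting level density of the Hermitian matrix $H_0+\sqrt t\,H_1$.

Then the couplings $[g_0:\dots:g_k]$ of the exceptional points of order $k+1$ almost surely equidistribute according to a probability measure $\nu$ carried by the chart $g_0=1$. This measure is invariant under the group $U(k)$ acting on $g=(g_1,\dots,g_k)$, and for every $t>0$
\begin{equation}\label{count}
\nu\{|g|^2\le t\}=F_k(t):=\binom{2k+1}{k}^{-1}(4\pi^2t)^k\int_\R\rho_t(E)^{2k+1}\,dE .
\end{equation}
\end{theorem}

For $k=1$, the setting of \cite{ZVW}, the right side is $t$ times the free Fisher information $\frac{4\pi^2}{3}\int\rho_t^3$.

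We fix some notation for the proofs. By (\ref{atoms}) there are $\ell>0$ and numbers $w_j'$, with $w_i'+w_j'<1$ for $i\ne j$, such that for large $N$
\begin{equation}\label{window}
\text{every interval of length $\ell$ contains at most $w_j'N$ eigenvalues of $D_j$.}
\end{equation}
Singular values are ordered as $s_1\ge\dots\ge s_N$, and $\|\cdot\|_2$ is the Hilbert--Schmidt norm.

Let $\CC\subset\PP\setminus S$ be compact. Call $x$ \emph{mixed} if at least two of the $|g_j|$ are at least $\kappa$. If $x\notin S$ has at most one nonzero $g_j$, then $z\notin g_j[-M,M]$. So by compactness we can choose $\kappa>0$ such that, for all $N$ and all realizations,
\begin{equation}\label{unmixed}
s_N(X(x))\ge\kappa\quad\text{whenever $x\in\CC$ is not mixed.}
\end{equation}
Constants may depend on $\CC$ and on the data of the model, but not on $N$, which is always large.

\head{4.\ \ Blue's Functions at Finite $N$}

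\begin{lemma}\label{wegner}
Let $\eta_0=N^{-1/7}$. Almost surely, for large $N$,
\begin{equation}\label{weg}
\#\{i:s_i(X(x))\le\eta\}\le CN\eta\qquad(x\in\CC,\ \eta\ge\eta_0).
\end{equation}
The function $L$ is finite and continuous on $\CC$, and almost surely
\begin{equation}\label{unif}
\frac1N\sum_i\log\max\{s_i(X(x)),\eta_0\}\longrightarrow L(x)\quad\text{uniformly on }\CC .
\end{equation}
\end{lemma}

We derive the addition law of \cite{JNPWZ} with an error term, by the method of Pastur and Vasilchuk \cite{PV}. We then use it to bound the Green's function. This is a $2\times2$ analogue of Belinschi's bound for free convolutions \cite{Bel}.

\begin{proof}
By (\ref{unmixed}), it suffices to prove (\ref{weg}) for mixed $x$ and $\eta_0\le\eta\le1$. Put
\[
\ZZ=\begin{pmatrix}z&-\eta\\ \eta&\bar z\end{pmatrix},\qquad
\hat g_j=\begin{pmatrix}g_j&0\\0&\bar g_j\end{pmatrix},\qquad \HH_j=\hat g_j\otimes H_j .
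\]
With $P_1=(XX^*+\eta^2)^{-1}$ and $P_2=(X^*X+\eta^2)^{-1}$ we have
\begin{equation}\label{R}
R=\Big(\ZZ-\sum_j\HH_j\Big)^{-1}=\begin{pmatrix}X^*P_1&\eta P_2\\-\eta P_1&XP_2\end{pmatrix},\qquad\|R\|\le\eta^{-1}.
\end{equation}
Let $\tr$ be the normalized trace over $\C^N$. Define the $2\times2$ matrices
\[
q_{j\alpha}=\E\,(U_j^*RU_j)_{\alpha\alpha},\qquad \GG=\E\tr R=\frac1N\sum_\alpha q_{j\alpha}.
\]

Complex conjugation of all the $U_l$ preserves their law and transposes $U_j^*XU_j$. So $P_1$ and $P_2$ have the same expected diagonal in the basis $U_j$. Hence $q_{j\alpha}$ and $\GG$ have the form $q=\left(\begin{smallmatrix}a&b\\-b&\bar a\end{smallmatrix}\right)$ with $b\ge c\eta$. Such a matrix has norm $|q|=(|a|^2+b^2)^{1/2}$ and inverse $q^*/|q|^2$. The real linear functional $\sigma(q)=\operatorname{Re}q_{21}$ therefore satisfies $\sigma(q^{-1})=b/|q|^2$. We write $v=\eta\,\E\tr P_1$ for the entry $b$ of $\GG$.

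Define $\Sigma_j=\GG^{-1}\E\tr(R\HH_j)$ and $\BB_j=\Sigma_j+\GG^{-1}$. The trace of $R(\ZZ-\sum\HH_j)=1$ gives the exact identities
\begin{equation}\label{add}
\ZZ=\sum_j\BB_j-k\,\GG^{-1},\qquad \BB_j=\ZZ-\sum_{l\ne j}\Sigma_l .
\end{equation}

Fix $j$ and work in the basis $U_j$, so that $H_j$ is diagonal with entries $\lambda_{j\alpha}$. The law of $\KK=\sum_{l\ne j}\HH_l$ is invariant under conjugation. Thus $\E\,R[Y,\KK]R=0$ for every $Y$ in the complexified Lie algebra. Take the matrix unit $Y=E_{\alpha'\alpha}$ if $\beta=2$, and $Y=E_{\alpha'\alpha}-E_{\alpha\alpha'}$ if $\beta=1$. Averaging the $(\alpha',\alpha)$ entry over $\alpha'$ gives
\[
\E\big[\tr R\;(\KK R)_{\alpha\alpha}\big]=\E\big[\tr(R\KK)\,R_{\alpha\alpha}\big]+O(N^{-1}\eta^{-2}).
\]
The error occurs only for $\beta=1$, and is bounded by Cauchy--Schwarz.

Both traces are $CN^{-1/2}\eta^{-2}$-Lipschitz functions of the $U_l$ in the norm $\|\cdot\|_2$. By concentration of Haar measure \cite{Meckes}, they deviate from their means by more than $s$ with probability at most $C\exp(-cN^2\eta^4s^2)$. (Since the $D_l$ are diagonal, $O(N)$ may be replaced here by $SO(N)$.) We may therefore factor the expectations, at a cost $O(N^{-1}\eta^{-3})$. Now insert $(\KK R)_{\alpha\alpha}=(\ZZ-\lambda_{j\alpha}\hat g_j)R_{\alpha\alpha}-1$. Multiply by $\GG^{-1}$ on the left and by $q_{j\alpha}^{-1}$ on the right; both have norm $O(\eta^{-1})$. The result is
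\begin{equation}\label{sub}
\BB_j-\lambda_{j\alpha}\hat g_j=q_{j\alpha}^{-1}+O(N^{-1}\eta^{-5}),
\end{equation}
and the error is $o(\eta)$ uniformly.

Let $Q_j=\frac1N\sum_\alpha|q_{j\alpha}|^2$, so that $Q_j\ge|\GG|^2$. Apply $\sigma$ to (\ref{sub}), multiply by $|q_{j\alpha}|^2$ and average over $\alpha$. This gives $\sigma(\BB_j)=v/Q_j+o(\eta)$. Then (\ref{add}) yields
\[
\sum_j\frac v{Q_j}-\frac{kv}{|\GG|^2}=\eta+o(\eta)>0 .
\]
So the $k+1$ numbers $|\GG|^2/Q_j$, each at most one, add up to more than $k$. For indices $i\ne j$ with $|g_i|,|g_j|\ge\kappa$ it follows that
\begin{equation}\label{pair}
|\GG|^2/Q_i+|\GG|^2/Q_j\ge1 .
\end{equation}

Put $A=4/(\kappa\ell)$. By (\ref{sub}), two eigenvalues $\lambda_{j\alpha}$ for which $|q_{j\alpha}|>A$ differ by at most $\ell$. By (\ref{window}) there are at most $w_j'N$ of them. Cauchy--Schwarz gives $|\GG|\le A+(w_j'Q_j)^{1/2}$, and likewise for $i$. If $|\GG|>A$, then (\ref{pair}) implies
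\[
(1-A/|\GG|)^2\le w_i'+w_j'<1 .
\]
Hence $v\le|\GG|\le C$ in all cases.

The quantity $\eta\tr P_1$ is $C\eta_0^{-2}$-Lipschitz in $(x,\eta)$. Concentration on a net of polynomial size and the Borel--Cantelli lemma show that it is eventually bounded, uniformly in mixed $x$ and $\eta_0\le\eta\le1$. The left side of (\ref{weg}) is at most $2N\eta^2\tr P_1$, which proves (\ref{weg}).

Let $L_N^\eta$ be the left side of (\ref{unif}) with $\eta$ in place of $\eta_0$. Integrating (\ref{weg}) against $d\eta/\eta$ gives $0\le L_N^\eta-L_N^{\eta'}\le C\eta$ for $\eta_0\le\eta'\le\eta$. For fixed $\eta$, almost sure asymptotic freeness \cite{Voi} shows that $L_N^\eta$ converges uniformly to its free counterpart $L^\eta$, which is continuous. Since $L^\eta\downarrow L$, we get $0\le L^\eta-L\le C\eta$. The remaining claims follow.
\end{proof}

\head{5.\ \ Distance to a Higher Degeneracy}

Let $\NN_s$ be the set of complex $N\times N$ matrices for which $0$ has algebraic multiplicity at least $s$. Let $\delta_s(X)$ be the distance from $X$ to $\NN_s$ in operator norm. We shall show that an $r$-dimensional family of matrices $X(x)$ is unlikely to come very close to $\NN_{r+1}$. The idea is to convert a near miss into an exact hit by moving the $U_j$ slightly into the complexified group. Exact hits lie on a hypersurface of polynomial degree, and a random point is rarely close to such a hypersurface. The last principle is familiar from condition numbers \cite{Demmel}. A different complexification of a symmetry is used in \cite{CKMYZ}.

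For $\beta=2$ let $\pp=\kk=M_N(\C)$. For $\beta=1$ let $\pp$ and $\kk$ be the complex symmetric and antisymmetric matrices. Thus $X(x)\in\pp$, and $\kk$ is the complexified Lie algebra. Let $\pp_0$ be the traceless part of $\pp$.

\begin{lemma}\label{irred}
Let $\EE$ be the event that
\[
\|[Y,H_i]\|_2^2+\|[Y,H_j]\|_2^2\ge N^{-6}\|Y\|_2^2\qquad\text{for all $Y\in\pp_0$ and $i\ne j$.}
\]
Then $\Pr(\EE)\ge1-e^{-N}$ for large $N$.
\end{lemma}

\begin{proof}
Both sides split over the Hermitian and anti-Hermitian parts of $Y$. So suppose that a Hermitian $Y$ with $\|Y\|_2=1$ violates the inequality. Being traceless, $Y$ has a gap of length at least $N^{-3/2}$ between consecutive eigenvalues. The spectral projection $E$ above this gap has rank $1\le d\le N-1$. In an eigenbasis of $Y$ one sees that $\|[E,H_l]\|_2\le N^{3/2}\|[Y,H_l]\|_2\le N^{-3/2}$ for $l=i,j$.

Every interval of length $\ell/2$ contains a subinterval of length $c/N$ free of eigenvalues of $D_j$. So the spectrum splits into at most $C$ clusters of diameter at most $\ell$, separated by gaps $c/N$. Their spectral projections $\Pi_a$ for $H_j$ have ranks $n_a\le w_j'N$, and
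\[
\Big\|E-\sum_a\Pi_aE\Pi_a\Big\|_2\le CN\|[E,H_j]\|_2\le CN^{-1/2}.
\]
Round the eigenvalues of $\sum\Pi_aE\Pi_a$ to $0$ or $1$. This gives a projection of rank $d$ that commutes with all $\Pi_a$ and lies within $\eps=C'N^{-1/2}$ of $E$. Let $I_j$ be the set of rank $d$ projections commuting with the cluster projections of $D_j$. We have shown that $U_iI_iU_i^*$ and $U_jI_jU_j^*$ come within $2\eps$ of each other.

The Grassmannian of rank $d$ projections has real dimension $\Delta=\beta d(N-d)\ge N-1$. The set $I_j$ is a union of at most $N^C$ products of Grassmannians. If the ranks in the clusters are $t_an_a$, concavity of $t(1-t)$ bounds the dimension of the product by
\[
\beta\sum_an_a^2t_a(1-t_a)\le\beta w_j'N\sum_an_at_a(1-t_a)\le w_j'\Delta .
\]
By Szarek's theorem \cite{Szarek}, the covering number at scale $\eps$, in operator norm, of any Grassmannian of dimension $\Delta$ lies between $(c/\eps)^\Delta$ and $(C/\eps)^\Delta$, with absolute constants. In particular a ball of radius $4\eps$ has invariant measure at most $(C\eps)^\Delta$. A union bound over $\eps$-nets of $I_i$ and $I_j$ bounds the probability by $N^C(C\eps^{1-w_i'-w_j'})^\Delta$. Summing over $d,i,j$ finishes the proof.
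\end{proof}

\begin{lemma}\label{struct}
Fix $s$ and $M'$. There are $C$ and $\vartheta\in(0,1]$ with the following property. If $N>4s$, $X\in\pp$, $\|X\|\le M'$ and $\delta_s(X)\le\eps\le1$, then some $X'\in\NN_s$ satisfies $X'-X\in\pp_0$ and $\|X'-X\|_2\le C\eps^\vartheta$.
\end{lemma}

\begin{proof}
There are an $N\times s$ isometry $V$ and a nilpotent $s\times s$ matrix $J$ with $\|XV-VJ\|\le\eps$. Choose a subspace of dimension $4s$ that is stable under complex conjugation and contains the ranges of $V$ and $XV$. In a real orthonormal basis adapted to it,
\[
X=\begin{pmatrix}Y&*\\B&*\end{pmatrix},\qquad BV=0,\qquad\|YV-VJ\|\le\eps ,
\]
where $V$ is now $4s\times s$. The triple $(Y,V,J)$ belongs to a compact semialgebraic set that does not depend on $N$. It is given by $\|Y\|\le M'$, $V^*V=1$, $J^s=0$, $\|J\|\le M'+1$, and $Y=Y^T$ if $\beta=1$. By the \L ojasiewicz inequality \cite{BCR}, this set contains a triple $(Y',V',J')$ within distance $C\eps^\vartheta$ for which $Y'V'=V'J'$.

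Replace $Y$ by $Y'$, and $B$ by $B(1-V'V'^*)=B-B(V'-V)V'^*$. If $\beta=1$, change the upper right block symmetrically. Restore the trace by changing one diagonal entry of the lower right block. The new matrix acts as $J'$ on the range of $V'$, so it lies in $\NN_s$.
\end{proof}

\begin{lemma}\label{tube}
Let $f\not\equiv0$ be a polynomial of degree at most $d$ on $\C^n$, and let $\xi$ be uniform in the unit ball $B$ of $\R^n$. The probability that $f$ has a complex zero within $\eps$ of $\xi$ is at most $Cn^{3/2}d^2\eps$.
\end{lemma}

\begin{proof}
Suppose that there is such a zero and that $f(\xi)\ne0$. Expand $f(\xi+h)/f(\xi)=1+\sum_{l\ge1}f_l(h)$ into homogeneous parts. For some $l$, the maximum of $|f_l|$ on the complex unit ball is at least $(2\eps)^{-l}$. Now $2^{-l}f_l(a+ib)$ is a Fourier coefficient of $\varphi\mapsto f_l(a\cos\varphi+b\sin\varphi)$. So the maximum of $|f_l|$ on $B$ is at least $(4\eps)^{-l}$.

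The Remez inequality of \cite{BG} says that $\sup_B|q|\le(4n|B|/|B'|)^l\sup_{B'}|q|$ for real polynomials $q$ of degree $l$ and measurable $B'\subset B$. Apply it to the real part of a suitable unimodular multiple of $f_l$. It gives $|f_l(e)|>(33n\eps)^{-l}$ for at least half of all $e\in B$. For such $e$ write $f(\xi+te)/f(\xi)=\prod(1-t/t_i)$. Then $|f_l(e)|\le(d/\min|t_i|)^l$, so some root has $|t_i|\le33nd\eps$.

For fixed $e$, the points $\xi$ with $f(\xi)\neq0$ that admit such a root occupy length at most $66nd^2\eps$ on each line parallel to $e$. Their probability is therefore at most $C\sqrt n\cdot nd^2\eps$. Fubini's theorem concludes the proof.
\end{proof}

For a projective subspace $\Lambda\subset\PP$ of dimension $r$, let $\delta(\Lambda)$ be the smaller of $1$ and $\inf_{x\in\Lambda\cap\CC}\delta_{r+1}(X(x))$.

\begin{lemma}\label{generic}
Let $0\le r\le k$. Uniformly in $\Lambda$ and in $0<\eps<1$,
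\begin{equation}\label{tail}
\Pr\big(\EE,\ \delta(\Lambda)\le\eps\big)\le N^C\eps^\vartheta .
\end{equation}
Moreover, almost surely on $\EE$, the set $Z_{r+1}$ has codimension $r+1$.
\end{lemma}

\begin{proof}
Write $U_j=W(\xi_j)V_j$, with the Cayley transform $W(\xi_j)=(1+\xi_j/4)(1-\xi_j/4)^{-1}$. Here the $V_j$ are independent Haar matrices. The vector $\xi=(\xi_0,\dots,\xi_k)$ is independent of them, and uniform in the Hilbert--Schmidt unit ball of $k+1$ copies of the real Lie algebra. We identify this space with $\R^n$, where $n\le CN^2$, and condition on the $V_j$. The matrix
\[
X(\xi,x)=z-\sum_jg_jW(\xi_j)V_jD_jV_j^*W(\xi_j)^{-1}
\]
extends rationally to $\xi\in\C^n=\kk^{k+1}$. It takes values in $\pp$, and its trace does not depend on $\xi$. Call $(\xi,x)$ \emph{regular} if $\|\xi\|_2<2$ and $d_\xi X$ maps onto $\pp_0$.

\emph{Exact hits.} We claim that there is a hypersurface in $\C^n$, of degree at most $N^C$, that contains $\xi$ whenever $(\xi,x)$ is regular, $x\in\Lambda$ and $X(\xi,x)\in\NN_{r+1}$.

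It suffices to treat each of $r+1$ affine charts $\C^r$ covering $\Lambda$. Multiply the equations $\partial_z^l\det X(\xi,x)=0$, $0\le l\le r$, by $\prod_j\det(1-\xi_j^2/16)^N$. They become polynomial equations of degree $O(N^2)$, and define a variety $\mathcal W\subset\C^n\times\C^r$.

All fibers of the characteristic polynomial map $\pp\to\C^N$ have codimension $N$ \cite{KR}. Hence $\NN_{r+1}$ has codimension $r+1$ in every hyperplane of constant trace in $\pp$. Near a regular point, each map $X(\cdot,x)$ is a submersion into such a hyperplane. So the fibers of $\mathcal W$ over $\C^r$ have dimension at most $n-r-1$ there. Every component of $\mathcal W$ through a regular point thus has dimension at most $n-1$.

By B\'ezout's inequality, the components of dimension at most $n-1$ have total degree at most $(CN^2)^{r+1}$. The closure of their projection to $\C^n$ is a proper subvariety of no larger degree. It therefore lies in a hypersurface of no larger degree \cite{Heintz}. This proves the claim.

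\emph{Near misses.} We may assume $\eps^\vartheta\le N^{-7}$, since otherwise (\ref{tail}) is trivial. Suppose that $\EE$ holds and that $\delta_{r+1}(X(x))\le\eps$ for some $x\in\Lambda\cap\CC$. By (\ref{unmixed}), $x$ is mixed. We have
\[
d_\xi X=-\sum_jg_j[K_j,H_j],\qquad K_j=\tfrac12(1-\xi_j/4)^{-1}d\xi_j\,(1+\xi_j/4)^{-1},
\]
and $d\xi_j\mapsto K_j$ is an automorphism of $\kk$ with bounded inverse. The adjoint of $(K_j)\mapsto\sum g_j[K_j,H_j]$ is $Y\mapsto(\bar g_j[Y,H_j])_j$. So on $\EE$ the differential maps onto $\pp_0$, with a right inverse of norm at most $CN^3$.

The second derivative of $X$ in $\xi$ is bounded by a constant for $\|\xi\|_2\le2$. By the inverse function theorem, each $X'\in X+\pp_0$ with $\|X'-X\|_2\le cN^{-6}$ equals $X(\xi',x)$ at a regular point with $\|\xi'-\xi\|_2\le CN^3\|X'-X\|_2$. Take $X'$ from Lemma~\ref{struct}. Then $\xi$ lies within $CN^3\eps^\vartheta$ of the hypersurface, and Lemma~\ref{tube} gives (\ref{tail}).

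\emph{Codimension.} Fix $\Lambda$ inside the hyperplane $z=i\sum g_j$, which misses $S$. A point $x$ of $Z_{r+1}\cap\Lambda$ must have two nonzero couplings. On $\EE$ the pair $(\xi,x)$ is then regular, so $\xi$ lies on the hypersurface. This has probability zero. A projective variety that misses an $r$-dimensional subspace has codimension at least $r+1$, and $Z_{r+1}$ is defined by $r+1$ equations.
\end{proof}

\head{6.\ \ The Limit Law}

We now prove Theorem~\ref{main}. Continuity of $u$ was shown in Lemma~\ref{wegner}, so the currents $T^r$ are defined. The statement on codimensions follows from Lemmas~\ref{irred} and \ref{generic}.

Put $Z_0=\PP$, $d_0=1$ and $\Theta_r=[Z_r]/d_r$. We show $\Theta_r\to T^r$ by induction on $r$, the case $r=0$ being trivial. Let $r\le k$ and $u_N=(N-r)^{-1}\log|\partial_z^rp|$. The Poincar\'e--Lelong formula on $Z_r$ reads
\begin{equation}\label{PL}
\Theta_{r+1}=\omega\wedge\Theta_r+dd^c(u_N\Theta_r).
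\end{equation}
Such inductions are standard for common zeros of independent random polynomials \cite{ShZ}. Here all the equations come from one determinant, and we must bound $\partial_z^rp$ from below on the set where the earlier derivatives vanish. We claim that almost surely
\begin{equation}\label{key}
\int_\CC|u_N-u|\ \Theta_r\wedge\omega^{k+1-r}\longrightarrow0 .
\end{equation}

By (\ref{unif}), $N^{-1}\log|p|\le u+o(1)$ uniformly on a neighborhood of $\CC$. Cauchy's estimate in $z$ and the continuity of $u$ give $u_N\le u+o(1)$ uniformly on $\CC$.

For the lower bound let $x\in Z_r\cap\CC$. In a suitable orthonormal basis,
\[
X(x)=\begin{pmatrix}J&*\\0&X_1\end{pmatrix},
\]
with $J$ nilpotent of size $r$. Then $\partial_z^rp(x)=r!\det X_1$. Making $X_1$ singular moves $X$ into $\NN_{r+1}$, so every singular value of $X_1$ is at least $\delta_{r+1}(X)$. Also $s_i(X_1)\ge s_{i+r}(X)$, by interlacing after deletion of $r$ rows. We use the second bound when $s_{i+r}(X)>\eta_0$. We use the first for the other indices, of which there are at most $CN\eta_0$ by (\ref{weg}). With (\ref{unif}) this gives, uniformly on $Z_r\cap\CC$,
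\begin{equation}\label{lower}
u_N(x)\ge u(x)-o(1)-C\eta_0\log^+\frac1{\delta_{r+1}(X(x))}.
\end{equation}

Let $d\Lambda$ be the invariant probability measure on $r$-dimensional projective subspaces. By Crofton's formula, $\Theta_r\wedge\omega^{k+1-r}$ is the $d\Lambda$-average of the normalized counting measures of $Z_r\cap\Lambda$. So the integral in (\ref{key}) is at most
\[
o(1)+C\eta_0\int\log\frac1{\delta(\Lambda)}\,d\Lambda .
\]
By (\ref{tail}), $\E\big[1_\EE\int\delta(\Lambda)^{-\vartheta/2}d\Lambda\big]\le N^C$. Markov's inequality, Lemma~\ref{irred} and Borel--Cantelli show that eventually $\int\delta(\Lambda)^{-\vartheta/2}d\Lambda\le N^{C+2}$. By Jensen's inequality, $\int\log(1/\delta(\Lambda))\,d\Lambda=O(\log N)$. Since $\eta_0\log N\to0$, this proves (\ref{key}).

Apply (\ref{key}) to a countable exhaustion of $\PP\setminus S$. Since $u$ is continuous there and $\Theta_r\to T^r$, we get $u_N\Theta_r\to uT^r$ off $S$. Comparing (\ref{PL}) with (\ref{MA}),
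\begin{equation}\label{test}
\langle\Theta_{r+1},\phi\rangle\to\langle T^{r+1},\phi\rangle\quad\text{for every smooth form $\phi$ with $dd^c\phi=0$ near $S$.}
\end{equation}

It remains to cross $S$. If $r<k$, every limit point of $\Theta_{r+1}$ is a closed positive current of bidimension $(q,q)$ with $q\ge1$, and it agrees with $T^{r+1}$ off $S$. Neither current has mass on $S$, because $S$ is covered by $O(1/\rho)$ balls of radius $\rho$. So the two are equal.

If $r=k$, both sides are probability measures, and the functions allowed in (\ref{test}) are dense in $C(\PP)$. Indeed, a real continuous function can be approximated near the $j$th segment of $S$ by the real part of a polynomial in $z/g_j$, by Weierstrass' theorem. A partition of unity joins these approximations to a smooth approximation elsewhere. This completes the proof. \qed

\head{7.\ \ Conformal Mapping and the Hermitian Count}

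We turn to Theorem~\ref{gauss}. Condition (\ref{atoms}) holds, and all the sets $Z_r$, $r\geq1$, avoid a fixed neighborhood of $[1:0:\dots:0]$. So Theorem~\ref{main} gives convergence to the image $\nu$ of $T^{k+1}$ in the space of couplings. We must compute $\nu$.

Work in the chart $g_0=1$, with $g=(g_1,\dots,g_k)\ne0$, and set
\[
t=\sum_{j\ge1}|g_j|^2,\qquad\gamma=\sum_{j\ge1}g_j^2 .
\]
From now on $X$ and $R$ are built from the free variables, and $h_1,\dots,h_k$ are semicircular. The functions $L_\eta=\frac12\tau\log(XX^*+\eta^2)$ are smooth and plurisubharmonic, and they decrease to $L$ as $\eta\downarrow0$.

\emph{The map.} The Green's function $\GG=\tau(R)=\left(\begin{smallmatrix}G&v\\-v&\bar G\end{smallmatrix}\right)$ is the unique solution with $v>0$ of the matrix Pastur equation \cite{HRS},
\[
\GG=\int\Big(\ZZ-a-\sum_{j\ge1}\hat g_j\GG\hat g_j\Big)^{-1}d\mu(a).
\]
In terms of $\zeta=z-\gamma G$ and $y=\eta+tv$ it becomes
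\begin{equation}\label{pastur}
G=\int\frac{(\bar\zeta-a)\,d\mu(a)}{|\zeta-a|^2+y^2},\qquad v=yI,\qquad I=\int\frac{d\mu(a)}{|\zeta-a|^2+y^2}.
\end{equation}
For given $(\zeta,t)$, the equation $y(1-tI)=\eta$ has a unique positive solution, which is smooth. So (\ref{pastur}) defines $G$ and $v$ as functions of $(\zeta,t)$ alone. They are the entries of the Green's function at the point
\begin{equation}\label{Phi}
(z,g)=\Phi(\zeta,g)=\big(\zeta+\gamma\,G(\zeta,t),\ g\big).
\end{equation}
From $tI\le1$ and $v\le1/y\le1/(tv)$ we get $|G|\le t^{-1/2}$ and $v\le t^{-1/2}$. Hence $\Phi$ is properly homotopic to the identity. It has degree one and is onto.

For $\eta=0$ and large $\zeta$, the function $G$ is the Cauchy transform of $\mu$. Comparing $\gamma=1$ with $\gamma=-1$ in (\ref{Phi}) then gives the conformal map $w=z-2G$ of \cite{JNPWZ}. At a fixed coupling, maps of this kind are known to transport Brown measures \cite{HallHo,Zhong}. We need an identity that also involves the directions $g_j$.

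Free integration by parts gives $\tau(h_jR)=\GG\hat g_j\GG$ for $j\ge1$. By (\ref{R}),
\[
2\partial L_\eta=G\,dz+\sum_j(\bar g_jv^2-g_jG^2)\,dg_j .
\]
Substituting $z=\zeta+\gamma G$ and $d\gamma=2\sum g_jdg_j$ gives
\[
\Phi^*(2\partial L_\eta)=G\,d\zeta+v^2\sum_j\bar g_jdg_j+\tfrac12\,d(\gamma G^2).
\]
Thus $\gamma$ enters only through an exact form. Put
\[
\alpha=\frac{G\,d\zeta}{2\pi i},\qquad\theta=\frac{\sum\bar g_jdg_j}{2\pi i\,t},\qquad\psi=tv^2\in[0,1].
\]
Since $dd^cL_\eta=\frac1{2\pi i}d(2\partial L_\eta)$, we obtain
\begin{equation}\label{sympl}
\Phi^*(dd^cL_\eta)=d\alpha+d\psi\wedge\theta+\psi\,d\theta .
\end{equation}
Here $d\alpha\wedge d\alpha=0$, because $\alpha$ involves only the three real variables $(\zeta,t)$. The form $d\theta$ is the pullback of the Fubini--Study form of $\PP^{k-1}$, so $(d\theta)^k=0$. Therefore
\begin{equation}\label{top}
\Phi^*(dd^cL_\eta)^{k+1}=(k+1)\,d\alpha\wedge d(\psi^k)\wedge\theta\wedge(d\theta)^{k-1}.
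\end{equation}
On each sphere $|g|^2=t$, the form $\theta\wedge(d\theta)^{k-1}$ is the uniform probability measure.

\emph{Integration.} Let $\phi\in C_c^\infty(\C^k\setminus\{0\})$, and let $\tilde\phi(t)$ be its spherical average. Let $\chi\in C_c^\infty(\C)$ take values in $[0,1]$ and equal one on a large disc. The current $T$ vanishes for large $|z|$ over the support of $\phi$. So
\[
\int\phi\,d\nu=\lim_{\eta\to0}\int\phi(g)\chi(z)\,(dd^cL_\eta)^{k+1}.
\]
Pull back by $\Phi$, which has degree one and satisfies $|z-\zeta|\le\sqrt t$. For large $|\zeta|$ we have $tI\le\frac12$. There $\psi$ and its derivatives are $O(\eta^2)$, and $G$ has bounded derivatives. Up to errors $O(\eta^2)$, we may thus replace $\chi(z)$ by $\chi(\zeta)$ and drop derivatives of $\chi$. By (\ref{top}) and Stokes' theorem,
\begin{equation}\label{stokes}
\int\phi\,d\nu=-\lim_{\eta\to0}\int\tilde\phi'(t)F^\eta(t)\,dt,\qquad
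F^\eta(t)=(k+1)\int\chi\,\psi^k\,\frac{\partial_{\bar\zeta}G}\pi\,d^2\zeta .
\end{equation}
The function $G(\cdot,t)$ is the regularized Green's function of $h_0$ plus a circular variable of variance $t$, for which $\gamma=0$. So $\pi^{-1}\partial_{\bar\zeta}G\,d^2\zeta$ is a probability measure, and $0\le F^\eta\le k+1$.

\emph{The limit $\eta\to0$.} We use Biane's description of $\rho_t$ \cite{Biane}. For real $e$ let
\[
V(e)=\inf\Big\{V>0:\int\frac{d\mu(a)}{(e-a)^2+V^2}\le\frac1t\Big\},\qquad
\Psi(e)=e+t\int\frac{(e-a)\,d\mu(a)}{(e-a)^2+V(e)^2}.
\]
Then $V$ is continuous, $\Psi$ is an increasing homeomorphism of $\R$ that is smooth where $V>0$, and $\rho_t(\Psi(e))=V(e)/(\pi t)$.

Write $\zeta=e+ib$. As $\eta\downarrow0$, $y^2$ decreases to $(V(e)^2-b^2)_+$. By Dini's theorem, $\psi\to(V^2-b^2)_+/t$ locally uniformly. In the region $|b|<V(e)$, (\ref{pastur}) gives $G\to(\Psi(e)-e-ib)/t$. So in that region the measures $\pi^{-1}\partial_{\bar\zeta}G\,d^2\zeta$ converge vaguely to $\Psi'(e)\,de\,db/(2\pi t)$. The limit of $\psi$ is continuous and vanishes outside the region. Hence
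\begin{align*}
\lim_{\eta\to0}F^\eta(t)&=(k+1)\int_{V>0}\frac{\Psi'(e)\,de}{2\pi t}\int_{-V}^V\Big(\frac{V^2-b^2}t\Big)^kdb\\
&=(k+1)\,\frac{4^k(k!)^2}{(2k+1)!}\,(\pi^2t)^k\int\rho_t^{2k+1}\ =\ F_k(t).
\end{align*}
By (\ref{stokes}), the restriction of $\nu$ to $\C^k\setminus\{0\}$ is $U(k)$-invariant, and under it $t$ has distribution $dF_k$.

\emph{Normalization.} By scaling, $F_k(t)=\binom{2k+1}k^{-1}(2\pi)^{2k}\int\tilde\rho^{\,2k+1}$, where $\tilde\rho$ is the density of $h_1+t^{-1/2}h_0$. These densities are uniformly bounded and uniformly H\"older continuous \cite{Biane}. So $F_k$ is continuous, and as $t\to\infty$ it tends to its value for the semicircle, which is $1$.

Next, $\partial_\eta L_\eta=v\le t^{-1/2}$ gives $L\ge L_{\sqrt t}-1\ge\log|g|-1$. By homogeneity and upper semicontinuity, $u$ is locally bounded near the hyperplane $g_0=0$. That hyperplane therefore carries no mass. It follows that $\nu\{|g|^2\le t\}=1-(F_k(\infty)-F_k(t))=F_k(t)$, which proves Theorem~\ref{gauss}. \qed

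\medskip
\noindent$\bullet$\ \ {\it Gaussian Pencils}\\
If $\mu$ is the standard semicircle law, then $\rho_t$ is a semicircle of variance $1+t$, and
\[
F_k(t)=\Big(\frac t{1+t}\Big)^k .
\]
So for $k+1$ independent GOE or GUE matrices, the couplings at which $k+1$ levels meet become uniform on $\PP^k$. For $k=1$ and $\beta=2$ this is the theorem of \cite{Shapiro}.

\medskip
\noindent$\bullet$\ \ {\it Resonance Scattering Model}\\
Consider $H_R+g\Gamma$, where $H_R$ is a GOE matrix and $\Gamma=AA^T$. Here $A$ is an independent $N\times\lfloor mN\rfloor$ real Gaussian matrix with centered entries of variance $1/N$, and $m>0$. Imaginary $g$ gives the Mahaux--Weidenm\"uller Hamiltonian studied in \cite{JNPWZ}. Apply Theorem~\ref{gauss} conditionally on $H_0=\Gamma$, with $g_1=1/g$. Almost surely, for every $\lambda>0$,
\begin{equation}
\frac{\#\{\text{exceptional points with }|g|\le\lambda\}}{N(N-1)}\longrightarrow1-\frac{4\pi^2}3\int\varrho_\lambda(E)^3\,dE .
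\end{equation}
Here $\varrho_\lambda$ is the level density of the Hermitian matrix $H_R+\lambda\Gamma$, whose Green's function solves the cubic equation of \cite{JNPWZ},
\[
E=\frac1G+\frac{m\lambda}{1-\lambda G}+G .
\]
The limit is invariant under rotations of the $g$ plane. It gives no mass to any circle $|g|=\lambda$, including the one at which the spectrum splits into two islands.

\head{8.\ \ Conclusions}

For independently rotated matrices satisfying (\ref{atoms}), the free determinant fixes the macroscopic distribution of degeneracies of every fixed order. Its current $dd^cL$ describes eigenvalues, and the $r$th power of this current describes the coalescence of $r$ of them. For Gaussian perturbations, the identity (\ref{sympl}) removes the phases of the couplings, and the count reduces to an integral of a power of the Hermitian level density.

We have not treated the case of equality in (\ref{atoms}), matrices with independent non-Gaussian entries, or the local statistics of exceptional points.

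\end{document}
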